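# Self-reporting and screening with covariates: Minimax rates from pairs of patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider proportional hazards regression for failure times that are either self-reported or found at a screening. The reporting probability and the screening-time density are unknown, and are Hölder continuous in the covariates with exponents $\alpha_1,\alpha_2\in[0,1]$. We assume that follow-up ends with a final screening, and that the screening densities are bounded above and below and have bounded variation. For every nondegenerate design, we show that the minimax risk is, up to constants,
$$\inf_{0\le r\le 1}\big[\{1+N(r)\}^{-\kappa}+r^{\alpha_1+\alpha_2}\big],$$
where $N(r)$ counts the patients who have another patient within covariate distance $r$. For the regression coefficients $\kappa=1/2$. For the distribution function at a point $\kappa=\beta/(2\beta+1)$, where $\beta\ge1$ is the Hölder smoothness of the cumulative baseline hazard. Thus strata of size two retain the usual rates, whereas strata of size one rule out uniformly consistent estimation. The lower bound for the coefficients already holds for a two-parameter baseline, although a baseline known up to scale permits the root-$n$ rate. The upper bounds rest on an identity that removes both nuisance functions from a pair of patients.

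## 1. Introduction

We study regression for a failure time that the subject may report when it occurs, and whose status is otherwise learned at a screening. Yefenof, Goldberg, Wiler, Mandelbaum and Ritov (2018) proposed a model for such data. Their main example is an emergency department, where the failure time is a patient's patience and the screening is the call to service. Some patients announce that they are leaving. The others are found to have left only when they are called.

For a homogeneous sample, Yefenof et al. obtain the rate $n^{-1/2}$ in parametric families and $n^{-\beta/(2\beta+1)}$ under smoothness of order $\beta$. They close by asking for estimators that allow baseline covariates. The question matters even if the covariates do not affect patience. Crowding and staffing change both the waiting time and the chance of an announcement, and pooling over them destroys the independence on which the model relies.

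We determine how much heterogeneity the two rates can tolerate. We use a proportional hazards model, with a final screening and the regularity conditions of Section 3. If the baseline hazard is known up to scale, each patient supplies an unbiased estimating equation, and heterogeneity does not affect the rate (Theorem 1). If the baseline is unknown, the rate is governed by the number of patients who have a close neighbor. We give an estimator based on such pairs (Theorem 2) and a matching lower bound for each nondegenerate design (Theorem 3). A single unknown shape parameter suffices for the lower bound on the coefficients.

We also treat random covariates in $[0,1]^d$ (Theorem 4). For example, if both nuisance functions are Lipschitz in the covariates, the coefficients are estimable at the root-$n$ rate exactly when $d\le4$. We conclude with examples, including a comparison with the partial likelihood estimator of Yefenof et al.

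## 2. Brief Literature Review

When every failure is reported, the data are right-censored and the method of Cox (1972) applies. When none is reported, they are current status data, for which Huang (1996) studied maximum likelihood. Under their usual regularity conditions, both methods estimate the coefficients at the root-$n$ rate without modeling the effect of the covariates on the screening time. Our lower bounds show that this property is lost between the two extremes.

Patilea and Rolin (2006) treat a constant reporting probability. Musta and Patilea (2026) use kernel methods and let it depend on covariates, but not on time. Li and Li (2025) combine a right-censored sample with a current status sample, where the source of each observation is known. The closest work is that of Yefenof et al. (2018), whose reporting probability is an unknown function of time. We know of no minimax results for their model with covariates.

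Several of our ideas come from other models. The equation in Section 4 is an inverse probability weighting identity (Horvitz and Thompson, 1952), of the kind used for nonignorable nonresponse by D'Haultfœuille (2010). Robins and Ritov (1997) showed that a nuisance parameter which factors out of the likelihood can still decide what is estimable. Rates that depend on a sum of two smoothness exponents appear in Robins et al. (2008, 2009) and Kennedy et al. (2024), and the exponents in Theorem 4 have the same form. Differences between close observations, and moment-matching lower bounds, are used for variance estimation by Wang et al. (2008) and Shen et al. (2020). Our proof of Theorem 4 follows the latter in splitting a random design into small clusters. The new ingredients here are the pair identity (Lemma 2), its stable inversion, and the exact mixture construction (Lemma 3).

## 3. The Model

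Patient $i$ has a patience time $T_i$, a waiting time $W_i$, and an indicator $Y_i$ of willingness to report. Patients are independent, and $(T_i,Y_i)$ is independent of $W_i$. Let $\Delta_i=1\{T_i<W_i\}$ and $q_i(t)=pr(Y_i=1\mid T_i=t)$. We observe a category $\mathcal C_i$ and a time $U_i$:

- $\mathcal C_i=1$ (served): $\Delta_i=0$ and $U_i=W_i$.
- $\mathcal C_i=2$ (left and reported): $\Delta_i=1$, $Y_i=1$ and $U_i=T_i$.
- $\mathcal C_i=3$ (left silently): $\Delta_i=1$, $Y_i=0$ and $U_i=W_i$.

Everyone still on the list at time $1$ is called then, so $W_i\le1$. Let $\nu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. Write $g_i$ for the $\nu$-density of $W_i$, and $\overline G_i(t)=pr(W_i\ge t)$. Let $F_i$ and $f_i$ be the distribution function and density of $T_i$, and put
$$A_i(t)=\int_0^tq_i(s)f_i(s)\,ds,\qquad \overline A_i=1-A_i,\qquad \overline F_i=1-F_i .$$
The next lemma is due to Yefenof et al. (2018). We omit the patient index.

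**Lemma 1.** *The sub-densities of $U$ in the three categories, with respect to $\nu$, are*
$$h_1=g\overline F,\qquad h_2=A'\,\overline G\,1_{[0,1)},\qquad h_3=g(F-A).$$
*Moreover, $pr(U\ge t)=\overline G(t)\overline A(t)$.*

See Appendix A.1. We denote this law of $(U,\mathcal C)$ by $P(F,A,g)$.

Each patient has a fixed covariate $z_i$ in a metric space of diameter at most one. Let $\rho_{ij}$ be the distance between $z_i$ and $z_j$. Patience depends on $z_i$ through regressors $x_i\in\mathbb R^p$. We allow $p=0$, in which case all patients share one patience distribution. Fix $L\ge4$, $\beta\ge1$ and $\alpha_1,\alpha_2\in[0,1]$. Put $\alpha=\alpha_1+\alpha_2$ and $\ell=\lceil\beta\rceil-1$, and use the convention $0^0=0$. Our assumptions are as follows.

**(A1)** $|x_i|\le L$ and $|x_i-x_j|\le L\rho_{ij}$. The empirical covariance matrix of $x_1,\dots,x_n$ has all eigenvalues at least $1/L$.

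**(A2)** On $[0,1]$, $F_i(t)=F(t\mid x_i)$, where $F(t\mid x)=1-\exp\{-\Lambda(t)e^{\theta^\top x}\}$ and $|\theta|\le L$. The function $\Lambda$ is nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)\ge1/L$. Its derivatives of orders $0,\dots,\ell$ are bounded by $L$, and $|\Lambda^{(\ell)}(s)-\Lambda^{(\ell)}(t)|\le L|s-t|^{\beta-\ell}$.

**(A3)** $1/L\le g_i\le L$ on $[0,1]$, and $g_i$ has total variation at most $L$.

**(A4)** $\|q_i-q_j\|_\infty\le L\rho_{ij}^{\alpha_1}$ and $\|g_i-g_j\|_\infty\le L\rho_{ij}^{\alpha_2}$.

No smoothness of $q_i$ in time is required. For a design satisfying (A1), let $\mathcal P$ be the set of laws satisfying (A2)–(A4). Define
$$N(r)=\#\{i:\rho_{ij}\le r\text{ for some }j\ne i\},\qquad 
\mathcal R(\kappa)=\inf_{0\le r\le1}\big[\{1+N(r)\}^{-\kappa}+r^{\alpha}\big].\tag{1}$$

## 4. Parametric estimation

For a candidate parameter $(\theta,\Lambda)$, let $\phi_i(t)=\exp\{\Lambda(t)e^{\theta^\top x_i}\}$, and define the random measure
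$$\widehat G_i(B)=(1-\Delta_i)\,\phi_i(U_i)\,1\{U_i\in B\}.$$
With $F_i$ the true distribution, the formula for $h_1$ gives
$$E\,\widehat G_i(dt)=\{1+\delta_i(t)\}\,g_i(t)\,\nu(dt),\qquad \delta_i\equiv\phi_i\overline F_i-1.\tag{2}$$
At the true parameter $\delta_i=0$. Hence $\widehat G_i[0,1]$ has mean one, whatever $q_i$ and $g_i$ may be.

Suppose that $\Lambda=e^{\gamma}\Lambda_1$, where $\Lambda_1$ is a known function satisfying the conditions in (A2). Exponential regression is an example. Let $(\widehat\gamma,\widehat\theta)$ minimize the Euclidean norm of
$$\frac1n\sum_{i=1}^n\binom{1}{x_i}\big(\widehat G_i[0,1]-1\big)\tag{3}$$
over $|\gamma|\le L$, $|\theta|\le L$. The true value is assumed to lie in this set.

**Theorem 1.** *In this model, under (A1) and (A3),*
$$E|\widehat\gamma-\gamma|+E|\widehat\theta-\theta|\le Cn^{-1/2},$$
*where $C$ depends only on $L$ and $p$. The bound does not require (A4). It remains true if $Y_i$ depends arbitrarily on $(T_i,W_i)$, provided that $T_i$ and $W_i$ are independent.*

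The proof is in Appendix A.2.

## 5. Nonparametric estimation

An unknown baseline calls for an estimating equation at each time $t$. Let $K_j(B)=1\{\mathcal C_j\ne2,\ U_j\in B\}$. By Lemma 1 and (2), one patient provides unbiased estimates of each of $g$, $\overline G$, $g\overline A$ and $\overline G\,\overline A$. These four quantities satisfy
$$g\cdot(\overline G\,\overline A)=\overline G\cdot(g\overline A).$$
Each side has two factors, so it can be estimated without bias from two patients. For $i\ne j$, we therefore define
$$\Psi_{ij}(dt)=1\{U_j\ge t\}\,\widehat G_i(dt)-\big\{1-\widehat G_i[0,t)\big\}K_j(dt).$$

**Lemma 2.** *For any candidate parameter, the $\nu$-density of $E\Psi_{ij}$ at $t$ is*
$$\overline A_j(g_i\overline G_j-g_j\overline G_i)+\overline A_j\overline G_j\,g_i\delta_i+\overline A_jg_j\int_{[0,t)}g_i\delta_i\,d\nu .\tag{4}$$
*In particular, at the true parameter, $E(\Psi_{ij}+\Psi_{ji})$ has density*
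$$(A_i-A_j)(g_i\overline G_j-g_j\overline G_i).\tag{5}$$

See Appendix A.1. The bias (5) vanishes if the two patients share either $A$ or $g$. In general it is of order $\rho_{ij}^{\alpha}$.

Fix $r\in[0,1]$ and a small constant $\eta>0$. If $N(r)=0$ or $2Lr>\eta$, use any fixed parameter value as the estimate. Otherwise, proceed in three steps.

(i) Join patients whose distance is at most $r$, and delete the isolated vertices. A minimal edge cover of this graph is a disjoint union of stars. Pairing within stars gives disjoint pairs, each at distance at most $2r$, that contain at least $2N(r)/3$ patients.

(ii) Partition $\{|x|\le L\}$ into a fixed number of cells of diameter at most $\eta$. Assign each pair to the cell of its first member's regressor, and keep the pairs in a cell that receives the most. Let $x_0$ be a point of that cell, $S$ the set of retained patients, $m=|S|$, and $i'$ the partner of $i\in S$.

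(iii) Put
$$\Psi=\frac1m\sum_{i\in S}\Psi_{ii'},\qquad \Phi=\frac1n\sum_{i=1}^n(x_i-x_0)\big(\widehat G_i[0,1]-1\big).$$
Given $t_0\in(0,1)$, choose an interval $I\subset[0,1)$ that contains $t_0$ and has length $b=m^{-1/(2\beta+1)}$. Define
$$J_1=\sup_{t\le1}\big|\Psi[0,t]\big|+|\Phi|,\qquad 
J_2=\max_{0\le k\le\ell}\Big|\frac1b\int_I\Big(\frac{t-t_0}{b}\Big)^k\Psi(dt)\Big|.$$

We obtain $\widehat\theta$ by minimizing $J_1$ over all $(\theta,\Lambda)$ allowed by (A2). We obtain $\widehat F(t_0\mid x)$ by minimizing $J_1+J_2$ over the same set. This set is compact in the uniform topology and the criteria are continuous on it, so measurable minimizers exist.

**Theorem 2.** *There are $\eta,C>0$, depending only on $(L,p,\beta)$, such that the following hold for every design satisfying (A1), every $r\in[0,1]$ and every law in $\mathcal P$.*

*i)* $E|\widehat\theta-\theta|\le C\big[\{1+N(r)\}^{-1/2}+r^\alpha\big]$.

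*ii)* $E\sup_{|x|\le L}|\widehat F(t_0\mid x)-F(t_0\mid x)|\le C\big[\{1+N(r)\}^{-\beta/(2\beta+1)}+r^\alpha\big]$.

The proof is in Appendix A.3.

When $p=0$, the final screening is not needed. If the supremum in $J_1$ is restricted to $t<1$, the proof of ii) uses (A3) and (A4) only on $[0,1)$, together with $pr(W_i\ge1)\ge1/L$. The distribution of $W_i$ beyond time $1$ is then arbitrary, as in Yefenof et al. (2018).

## 6. Lower bounds

The estimator above learns the shape of the baseline only from paired patients. The next construction shows why the others cannot help. Apart from the mean-one equation of Section 4, a small change in a patient's patience distribution can be hidden exactly by randomizing the two nuisance functions together.

Start from a triple $(F,A,g)$ with $g$ as in (A3). Let $F^*$ be another patience distribution, with density $f^*$, and assume $F(1),F^*(1)<1$. Put $\delta=\overline F/\overline F^*-1$. Suppose that $\delta(t)/t$ is bounded and that
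$$\int\delta g\,d\nu=0.\tag{6}$$
Then $g^*=(1+\delta)g$ is a probability density. Let $\overline G^*$ be its survival function and $Q=\overline G/\overline G^*$. For $a>0$ and real $\xi$, define on $[0,1]$
$$y(t)=-\int_0^t\frac{\overline A(s)Q'(s)}{as}\,ds,\qquad 
\overline G^\xi=\overline G^*(1+\xi y),\qquad 
\overline A^\xi(t)=\overline A(t)Q(t)+at\{y(t)-\xi\}.\tag{7}$$
Put $A^\xi=1-\overline A^\xi$ and $q^\xi=(A^\xi)'/f^*$. Put $g^\xi=-(\overline G^\xi)'$ on $[0,1)$ and $g^\xi(1)=\overline G^\xi(1)$.

**Lemma 3.** *Let $\xi$ be a random variable with $E\xi=0$ and $E\xi^2=1$. If $0\le q^\xi\le1$ and $g^\xi\ge0$ almost surely, then*
$$E\,P(F^*,A^\xi,g^\xi)=P(F,A,g).$$

See Appendix A.4. A change of size $\varepsilon$ in $F$ is thus hidden by changes of size $a$ in $q$ and $\varepsilon/a$ in $g$. Their product has the same order as the bias (5), which is why the upper and lower bounds agree.

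**Theorem 3.** *Fix $t_0\in(0,1)$. There is $c>0$, depending only on $(L,p,\beta,t_0)$, such that the following hold for every $n$ and every design satisfying (A1). The infima are over all estimators.*

*i) If $p\ge1$, then*
$$\inf_{\widetilde\theta}\sup_{\mathcal P}E|\widetilde\theta-\theta|\ge c\,\mathcal R(1/2).$$
*This remains true if the baseline is known to have the form $\Lambda(t)=\lambda_1t+\lambda_2t^2$.*

*ii) For every $x$ with $|x|\le L$,*
$$\inf_{\widetilde F}\sup_{\mathcal P}E|\widetilde F-F(t_0\mid x)|\ge c\,\mathcal R\Big(\frac{\beta}{2\beta+1}\Big).$$

The proof is in Appendix A.5. Optimizing over $r$ in Theorem 2 shows that both bounds are sharp up to constants.

In Theorem 3 the least favorable nuisance functions depend on the design. For random covariates it is natural to fix them before the covariates are drawn, and this needs a further argument.

**Theorem 4.** *Let $Z_1,\dots,Z_n$ be independent draws from a density on $[0,1]^d$ with values in $[1/L,L]$, and use the supremum distance. Let $x_i=x(Z_i)$, where $x$ is a known $L$-Lipschitz function, $|x|\le L$, and the covariance matrix of $x(Z_1)$ has eigenvalues at least $2/L$. Consider all parameters satisfying (A2), and all functions $q(t,z)$ and $g(t,z)$ satisfying (A3) and (A4) on the whole cube. As $n\to\infty$, the unconditional minimax risk is of exact order*
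$$n^{-\kappa}+n^{-2\kappa\alpha/(\alpha+\kappa d)}.$$
*Here $\kappa=1/2$ for $\theta$ when $p\ge1$, and $\kappa=\beta/(2\beta+1)$ for $F(t_0\mid x)$ at fixed $t_0\in(0,1)$ and $|x|\le L$. In particular, the rate $n^{-\kappa}$ is attainable if and only if $\alpha\ge\kappa d$.*

The proof is in Appendix A.6.

## 7. Examples

*Strata.* Let $\rho_{ij}=0$ within a stratum and $\rho_{ij}=1$ otherwise. Patients in a stratum then share their regressors and nuisance functions, and (A4) places no restriction across strata. If $N$ patients are not alone in their stratum, then $\mathcal R(\kappa)=(1+N)^{-\kappa}$. With $n/2$ strata of size two, the rates are $n^{-1/2}$ and $n^{-\beta/(2\beta+1)}$, although there are $n$ unknown nuisance functions. With strata of size one, the minimax risks stay bounded away from zero.

*A regular grid.* For $n$ equally spaced points in $[0,1]^d$, $N(r)$ jumps from $0$ to $n$ at $r\asymp n^{-1/d}$. Hence $\mathcal R(\kappa)\asymp n^{-\kappa}+n^{-\alpha/d}$. When $0<\alpha<\kappa d$, this is slower than the rate in Theorem 4, because a random design contains unusually close pairs.

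*A homogeneous sample.* Equation (3) can help even without heterogeneity. Let $T$ and $W$ be exponential with rates $\lambda<\mu$, with no final screening, and let $p_2=pr(\mathcal C=2)$. The equation becomes $\sum_i(1-\Delta_i)e^{\lambda U_i}=n$. Appendix A.7 derives the following asymptotic variances for estimating $\lambda$. The last column is the first simulation setting of Yefenof et al. (2018), where $\lambda=4$, $\mu=10$ and $q(t)=e^{-12t}$.

| | Asymptotic variance | Value |
|---|---|---|
| Partial likelihood of Yefenof et al. | $(\lambda+\mu)^3/\mu-\mu^2/(1-p_2)$ | 156.2 |
| Equation (3) | $\lambda\mu^2/(\mu-\lambda)$ | 66.7 |
| Lower bound for regular estimators, even with $q$ and $g$ known | $\lambda(\lambda+\mu)$ | 56 |

In this setting, (3) achieves most of the possible improvement without a model for the waiting time. Its advantage disappears as $\lambda$ approaches $\mu$.

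## 8. Discussion

Under (A1)–(A4), the difficulty of estimation from self-reporting and screening data is determined, up to constants, by the nearest-neighbor distances of the design. By Lemma 1, the waiting-time distribution factors out of the likelihood. Its smoothness nevertheless enters the minimax rate on equal terms with that of the reporting probability. The model thus exhibits the phenomenon of Robins and Ritov (1997), even when the patience distribution is fully parametric.

We have treated only exponents $\alpha_1,\alpha_2\le1$. Smoother nuisance functions may call for groups larger than pairs. The estimators of Section 5 use $L$, $\beta$ and, through the choice of $r$, $\alpha$. Adaptation to these quantities, sharp constants and efficient computation are not addressed.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $(L,p,\beta)$, and also on $t_0$ in the lower bounds and on $d$ in A.6. For a function on $[0,1]$, $\|k\|_V$ is its supremum norm plus its total variation.

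### A.1. Proof of Lemmas 1 and 2

Given $W=t$, categories 1 and 3 have probabilities $\overline F(t)$ and $F(t)-A(t)$. A report at $t<1$ requires $T=t$, $Y=1$ and $W>t$, which gives $h_2$. Finally, $U\ge t$ exactly when $W\ge t$ and the event $\{Y=1,T<t\}$ fails. This proves Lemma 1.

It follows that $E1\{U_j\ge t\}=\overline G_j\overline A_j$ and that $EK_j$ has density $g_j\overline A_j$. By (2),
$$E\{1-\widehat G_i[0,t)\}=\overline G_i(t)-\int_{[0,t)}g_i\delta_i\,d\nu .$$
Patients $i$ and $j$ are independent, so (4) follows. Setting $\delta_i=\delta_j=0$ and adding the two orders gives (5). ∎

### A.2. Proof of Theorem 1

We first record two facts that are also used in A.3.

The first is a maximal inequality for independent, not necessarily identically distributed, variables $X_1,\dots,X_k$ (Pollard, 1990, Section 7). Let $\mathcal F$ be a pointwise measurable class with envelope $H$. Suppose that, for every finitely supported probability measure and every $0<\varepsilon\le1$, its $L^2$ covering number at radius $\varepsilon\|H\|_2$ is at most $e^{C/\varepsilon}$. Then
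$$E\sup_{f\in\mathcal F}\Big|\sum_i\{f(X_i)-Ef(X_i)\}\Big|\le C'\Big\{\sum_iEH(X_i)^2\Big\}^{1/2}.\tag{8}$$
We include the nonrandom regressors among the coordinates of $X_i$.

Second, let $V(\vartheta)$ be a random element indexed by a parameter $\vartheta$, and let $\|\cdot\|$ be a seminorm. Suppose that $\widehat\vartheta$ minimizes $J(\vartheta)=\|V(\vartheta)\|$, and put $\overline J(\vartheta)=\|EV(\vartheta)\|$. With $\vartheta_0$ the true value, the triangle inequality gives
$$\overline J(\widehat\vartheta)\le\overline J(\vartheta_0)+2\sup_\vartheta\|V(\vartheta)-EV(\vartheta)\|.\tag{9}$$

Now let $V$ be (3), let $\widetilde x_i=(1,x_i^\top)^\top$, and let $v$ be the difference between the candidate and true values of $(\gamma,\theta)$. By the mean value theorem, $\delta_i(t)=w_i(t)\Lambda_1(t)\,v^\top\widetilde x_i$ with $c\le w_i\le C$. Since $\Lambda_1(1)g_i(1)\ge L^{-2}$, (2) and (A1) yield
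$$v^\top EV\ge\frac cn\sum_i(v^\top\widetilde x_i)^2\ge c|v|^2 .$$
Thus $\overline J\ge c|v|$, and $\overline J(\vartheta_0)=0$. The summands in (3) are bounded and Lipschitz in a finite-dimensional parameter, so (8) and (9) give the result. Only (2) was used, and (2) does not involve $Y_i$. ∎

### A.3. Proof of Theorem 2

If $N(r)=0$ or $2Lr>\eta$, the claimed bounds exceed a positive constant, and they hold because the losses are bounded. We assume otherwise. Then $|x_i-x_0|\le2\eta$ for $i\in S$. Until $\eta$ is fixed in Step 3, no constant depends on it.

Write $(\theta_0,\Lambda_0)$ for the true parameter. Let $\overline J_1,\overline J_2$ be the criteria with $\Psi,\Phi$ replaced by their expectations.

*Step 1: The bias.* The densities $f_i$ are Lipschitz in $x_i$, uniformly in $t$. Hence (A1) and (A4) give
$$\|A_i-A_j\|_\infty\le C\rho_{ij}^{\alpha_1},\qquad \|g_i\overline G_j-g_j\overline G_i\|_\infty\le C\rho_{ij}^{\alpha_2}.$$
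By (5), the average over $S$ of the first term in (4) is at most $Cr^\alpha$ in absolute value. Also $E\Phi=0$ at the true parameter, so there
$$\overline J_1+\overline J_2\le Cr^\alpha.\tag{10}$$

*Step 2: Inverting the pair equation.* Fix a candidate $(\theta,\Lambda)$, and put
$$v=\theta-\theta_0,\qquad D=\Lambda e^{\theta^\top x_0}-\Lambda_0e^{\theta_0^\top x_0}.$$
Then
$$\log(1+\delta_i)=D\,e^{\theta^\top(x_i-x_0)}+\Lambda_0e^{\theta_0^\top x_0}\big\{e^{\theta^\top(x_i-x_0)}-e^{\theta_0^\top(x_i-x_0)}\big\}.$$
This function is bounded and Lipschitz in $t$, uniformly over the candidates. Using $e^s-1=s\int_0^1e^{us}du$ and the mean value theorem, we obtain the exact representation
$$\delta_i(t)=u_i(t)D(t)+w_i(t)\Lambda_0(t)\,v^\top(x_i-x_0),\tag{11}$$
where $c\le u_i,w_i\le C$ and $\|u_i\|_V\le C$.

Let $\psi$ be the density of $E\Psi$. By (4), (11) and Step 1, uniformly in $t$,
$$\psi=BD+H+O(\eta|v|+r^\alpha),\tag{12}$$
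where
$$B=\frac1m\sum_{i\in S}\overline A_{i'}\overline G_{i'}g_iu_i,\qquad 
H(t)=\frac1m\sum_{i\in S}\overline A_{i'}(t)g_{i'}(t)\int_{[0,t)}g_iu_iD\,d\nu .$$
The functions $\overline A_j\ge\overline F_j\ge c$ and $\overline G_j\ge1/L$ are monotone. With (A3), this gives $c\le B\le C$ and $\|1/B\|_V\le C$.

For bounded measurable $\chi$, integration by parts on $[0,1)$, with the atom treated separately, shows that
$$\Big|\int_{[0,t]}k\chi\,d\nu\Big|\le3\|k\|_V\sup_{s\le t}\Big|\int_{[0,s]}\chi\,d\nu\Big|.\tag{13}$$
Let $M(t)=\sup_{s\le t}|\int_{[0,s]}D\,d\nu|$. By (13), $|H(t)|\le CM(t-)$. Divide (12) by $B$, integrate, and apply (13) with $k=1/B$ and $\chi=\psi$. This gives
$$M(t)\le C(\overline J_1+\eta|v|+r^\alpha)+C\int_{[0,t]}M(s-)\,\nu(ds).$$
Gronwall's inequality bounds $M$ on $[0,1)$, and one more use of the display, at $t=1$, gives
$$M(1)\le C(\overline J_1+\eta|v|+r^\alpha).\tag{14}$$

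*Step 3: The coefficients.* By (2), (11), (13) and $\Lambda_0(1)g_i(1)\ge L^{-2}$,
$$v^\top E\Phi\ge\frac cn\sum_{i=1}^n\{v^\top(x_i-x_0)\}^2-C|v|M(1)\ge c|v|^2-C|v|M(1),$$
where the last step uses (A1). Thus $|v|\le C\{\overline J_1+M(1)\}$. Insert (14), and fix $\eta$ so small that the resulting term $C\eta|v|$ is at most $|v|/2$. For every candidate we then have
$$|v|+M(1)\le C(\overline J_1+r^\alpha).\tag{15}$$
The number of cells is now fixed, so $m\ge cN(r)$.

*Step 4: The value at $t_0$.* By (12) and (15), $\psi=BD+O(\overline J_1+r^\alpha)$. Taylor's theorem gives, on $I$,
$$D(t)=\sum_{k=0}^{\ell}D_k\Big(\frac{t-t_0}b\Big)^k+O(b^\beta),\qquad D_0=D(t_0).$$
Consider the matrix with entries $b^{-1}\int_I\{(t-t_0)/b\}^{j+k}B(t)\,dt$, $0\le j,k\le\ell$. Its smallest eigenvalue is at least $c$, because $B\ge c$ and $(I-t_0)/b$ is an interval of length one in $[-1,1]$. Therefore $|D(t_0)|\le C(\overline J_1+\overline J_2+r^\alpha+b^\beta)$. The error of the candidate in $F(t_0\mid x)$, uniformly in $|x|\le L$, is then at most
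$$C\{|D(t_0)|+|v|\}\le C(\overline J_1+\overline J_2+r^\alpha+b^\beta).\tag{16}$$

*Step 5: The stochastic error.* For any function $k$,
$$\int k\,d\Psi_{ij}=k(U_i)(1-\Delta_i)\phi_i(U_i)1\{U_j\ge U_i\}-k(U_j)1\{\mathcal C_j\ne2\}\big[1-(1-\Delta_i)\phi_i(U_i)1\{U_i<U_j\}\big].$$
The candidate baselines are uniformly Lipschitz. Hence the functions $(t,x)\mapsto\exp\{\Lambda(t)e^{\theta^\top x}\}$ have covering number at most $e^{C/\varepsilon}$ in supremum norm. The indicators $k=1_{[0,t]}$ have uniformly polynomial covering numbers. Apply (8), with a constant envelope, to the $m/2$ independent pairs for $\Psi$ and to the $n$ patients for $\Phi$. For $J_1$, the supremum in (9) then has expectation at most $Cm^{-1/2}$. Together with (10) and (15), this proves i).

For $J_2$, an envelope for the pair $\{i,j\}$ is $Cb^{-1}\{K_i(I)+K_j(I)\}$, whose second moment is at most $C/b$. Changing $\phi$ by $\varepsilon$ in supremum norm changes each summand by at most $C\varepsilon$ times this envelope, so (8) applies again. For $J_1+J_2$, the supremum in (9) thus has expectation at most $C(mb)^{-1/2}$. Since $(mb)^{-1/2}=b^\beta=m^{-\beta/(2\beta+1)}$, (10) and (16) prove ii). ∎

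### A.4. Proof of Lemma 3

We have $\overline G^\xi(0)=\overline A^\xi(0)=1$, so the hypotheses make $(F^*,A^\xi,g^\xi)$ a valid triple. Since $aty'=-\overline AQ'$, differentiating (7) gives
$$(A^\xi)'=A'Q+a(\xi-y).\tag{17}$$
The moment conditions imply $Eg^\xi=g^*$ and $E\{(1+\xi y)(\xi-y)\}=0$. Consequently,
$$E(g^\xi\overline F^*)=g\overline F,\qquad 
E\{(A^\xi)'\,\overline G^\xi\}=A'Q\overline G^*=A'\overline G,\qquad 
E(\overline A^\xi\overline G^\xi)=\overline AQ\overline G^*=\overline A\,\overline G .$$
By Lemma 1, the mixture and $P(F,A,g)$ have the same $h_1$, the same $h_2$ and the same law of $U$. They therefore have the same $h_3$. ∎

### A.5. Proof of Theorem 3

We use Le Cam's method in the following form (see Tsybakov, 2009, Chapter 2). Suppose that the target is constant on the support of each of two priors, and that the two values are a distance $s$ apart. If the Kullback–Leibler divergence between the two marginal laws of the data is at most $1/2$, then the minimax risk is at least $s/4$.

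*Step 1: The two hypotheses.* The null has $\theta=0$, $\Lambda(t)=t$ and $q=1/2$, so $F(t)=1-e^{-t}$ and $A=F/2$. Let $\zeta>0$ be a small fixed constant, and let $0<\varepsilon\le\zeta$.

For i), put $\kappa=1/2$ and $k(t)=9t^2-8t$, so that $\int k\,d\nu=0$. The alternative is
$$\theta^*=(\zeta\varepsilon,0,\dots,0)^\top,\qquad\Lambda^*(t)=t+\varepsilon k(t).$$
At regressor $x$ we have $\delta_x(t)=\exp\{\Lambda^*(t)e^{\theta^{*\top}x}-t\}-1$. Thus $\delta_x/\varepsilon=k+O(\zeta)$ and $\nabla_x\delta_x/\varepsilon=O(\zeta)$, uniformly. As the null waiting-time density take
$$g_x=\frac12-\frac{\int\delta_x\,d\nu}{2\int k\delta_x\,d\nu}\;k .$$
It integrates to one and satisfies (6). Both $\|g_x-1/2\|_V$ and $\|\nabla_xg_x\|_\infty$ are $O(\zeta)$.

For ii), put $\kappa=\beta/(2\beta+1)$. Take a smooth $k$ with $k(0)=1$ and $\int k=0$, supported where $|s|\le\min(t_0,1-t_0)/2$. Set
$$b=(\varepsilon/\zeta)^{1/\beta},\qquad\delta(t)=\varepsilon k\Big(\frac{t-t_0}b\Big),\qquad\theta^*=0,\qquad\Lambda^*(t)=t+\log\{1+\delta(t)\},$$
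and let $g_x=1/2$. Then (6) holds, and $\log(1+\delta)$ has $\beta$-Hölder norm $O(\zeta)$.

Fix $\zeta$ small enough that in both cases the following hold: the alternative satisfies (A2); $3/4\le f/f_x^*\le4/3$; $\|g_x-1/2\|_V\le1/8$; and $g_x$ and $A'/f_x^*$ are $\tfrac12$-Lipschitz in $x$. In both cases the targets differ by at least $c\varepsilon$. Writing $\sigma=\varepsilon^{1/(2\kappa)}\le\varepsilon$, we also have
$$\|\delta_x(t)/t\|_V\le C\varepsilon,\qquad\|\nabla_x\delta_x(t)/t\|_\infty\le C\varepsilon,\qquad\int\{\delta_x(t)/t\}^2\nu(dt)\le C\sigma^2.\tag{18}$$

*Step 2: The size of the perturbations.* We suppress $x$. In the notation of Lemma 3, for $t<1$,
$$\frac{Q'(t)}t=\frac{g(t)}{\overline G^*(t)^2}\Big\{\frac{\delta(t)}t\,\overline G(t)+\frac1t\int_0^t\delta(s)g(s)\,ds\Big\}.\tag{19}$$
The last term in braces vanishes at zero and has derivative $O(\varepsilon)$. By (18), $\|Q'/t\|_V\le C\varepsilon$, and hence $\|y\|_V+\|y'\|_V\le C\varepsilon/a$. Write
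$$g^\xi=g^*+\xi\dot g,\qquad\overline G^\xi=\overline G^*+\xi\dot G,\qquad\text{where }\ \dot g=g^*y-\overline G^*y'1_{[0,1)},\quad\dot G=\overline G^*y .$$
Given $r\in(0,1]$ and a small constant $c_1$, choose
$$a=c_1r^{\alpha_1},\qquad\varepsilon\le c_1^2r^\alpha .\tag{20}$$
For bounded $\xi$, (17) and the preceding estimates give
$$\|q^\xi-A'/f^*\|_\infty\le C(a+\varepsilon)\le Cc_1r^{\alpha_1},\qquad\|g^\xi-g\|_V\le C\varepsilon/a\le Cc_1r^{\alpha_2}.\tag{21}$$
Fix $c_1$ so that $Cc_1\le1/8$. Then $0\le q^\xi\le1$ and $g^\xi$ satisfies (A3), so Lemma 3 applies.

*Step 3: The priors.* Write $\mathcal R=\mathcal R(\kappa)$. Taking $r=0$ in (1) shows that $\mathcal R\le1$. There is $r\in(0,1]$ with
$$r^\alpha\ge\mathcal R/2,\qquad N(r)\le(\mathcal R/2)^{-1/\kappa}.$$
Indeed, if $\alpha>0$, take $r^\alpha=\mathcal R/2$ and use (1). If $\alpha=0$, take $r$ smaller than every positive $\rho_{ij}$, so that $N(r)=N(0)$. Set $\varepsilon=c_2\mathcal R$, with $c_2\le\min(\zeta,c_1^2/2)$.

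Call a patient isolated if all others are at distance greater than $r$. Under the null, patient $i$ has the triple $(F,A,g_{x_i})$. Under the alternative, a patient who is not isolated has $(F^*_{x_i},A,g_{x_i})$. An isolated patient has $(F^*_{x_i},A^{\xi_i}_{x_i},g^{\xi_i}_{x_i})$, where the $\xi_i$ are independent uniform signs.

Every choice of signs satisfies (A4). The dependence of $A'/f_x^*$ and $g_x$ on $x$ contributes at most $L\rho_{ij}/2$. The perturbations contribute only if $i$ or $j$ is isolated, and then $\rho_{ij}>r$. By (21), they add at most $\rho_{ij}^{\alpha_1}/4$ and $\rho_{ij}^{\alpha_2}/4$, respectively.

After averaging over the signs, the patients remain independent. By Lemma 3, each isolated patient has the same law under both hypotheses. For any other patient $h_2$ is unchanged, and the chi-square divergence is
$$\int g\,(F^*-F)^2\Big(\frac1{\overline F}+\frac1{F-A}\Big)d\nu\le C\sigma^2 .$$
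Here we used $F^*-F=\delta\overline F^*$, $F-A\ge ct$ and (18). The total Kullback–Leibler divergence is therefore at most $CN(r)\varepsilon^{1/\kappa}\le C(2c_2)^{1/\kappa}$. For small $c_2$ this is at most $1/2$, which proves i) and ii). In i), both baselines are quadratic polynomials, as claimed. ∎

### A.6. Proof of Theorem 4

Put $r=n^{-\max\{1/d,\;2\kappa/(\alpha+\kappa d)\}}$. The claimed rate is of order $(n^2r^d)^{-\kappa}$. We have $n^2r^d\ge1$ and $r^\alpha\le(n^2r^d)^{-\kappa}$, with equality in the latter when $\alpha<\kappa d$.

*Upper bound.* By Chebyshev's inequality, (A1) fails with probability $O(1/n)$. Divide the cube into $\lceil1/r\rceil^d\ge n$ equal cells, and let $N'$ count those that contain at least two covariates. Then $N(r)\ge N'$, and the bounds on the density give $EN'\ge cn^2r^d$ for large $n$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{var}N'\le EN'$. Hence
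$$E\{1+N(r)\}^{-\kappa}\le(EN'/2)^{-\kappa}+4/EN'\le C(n^2r^d)^{-\kappa}.$$
Theorem 2, applied conditionally on the design, completes the upper bound.

*Lower bound.* Use the hypotheses of A.5. If $\alpha\ge\kappa d$, give every patient the triple $(F_x^*,A,g_x)$ under the alternative. The divergence is at most $Cn\varepsilon^{1/\kappa}$, so $\varepsilon=cn^{-\kappa}$ gives the result.

Suppose now that $\alpha<\kappa d$, so that $nr^d\to0$. Take $a$ as in (20) and $\varepsilon=c_2r^\alpha$. Let $\omega(s)=\cos(\pi s/2)1\{|s|<1\}$. With independent uniform signs $\xi_j$, $j\in\mathbb Z^d$, define
$$\xi(z)=\sum_{j}\xi_j\prod_{l=1}^d\omega(z_l/r-j_l).$$
Then $E\xi(z)=0$, $E\xi(z)^2=1$, $|\xi(z)|\le2^d$, and $|\xi(z)-\xi(z')|\le C\min(1,\rho/r)$ for points at distance $\rho$.

Under the alternative, a patient at $z$ has the triple $(F^*,A^{\xi},g^{\xi})$, with $\xi=\xi(z)$ and $x=x(z)$. We now randomize the null as well. It has the triple
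$$(F,\ A+\xi at,\ g)\quad\text{if }a\ge\sigma/a,\qquad\qquad(F,\ A,\ g+\xi\dot g)\quad\text{otherwise}.$$
All the nuisance functions are affine in $\xi$. The coefficient of $\xi$ is $O(a)$ for $q$ and $O(\varepsilon/a)$ for $g$. By (18) and (19), the $x$-derivatives of the perturbations obey the same bounds. Since $r^s\min(1,\rho/r)\le\rho^s$ for $s\in[0,1]$, both priors satisfy (A3) and (A4) on the whole cube once $c_1$ is small.

We take likelihood ratios relative to $P(F,A,g)$, and write $\|\cdot\|$ for its $L^2$ norm. Listing values on the three categories, put
$$e_A=\Big(0,\ \frac a{A'},\ -\frac{at}{F-A}\Big),\qquad e_G=\Big(\frac{\dot g}g,\ \frac{\dot G}{\overline G},\ \frac{\dot g}g\Big).$$
By (18) and (19), $\|e_A\|\le Ca$ and $\|e_G\|\le C\sigma/a$. Both have supremum norm at most $Cc_1$. The null likelihood ratio of one patient is $1+\xi e_A$ or $1+\xi e_G$, according to the case above.

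Write $A^0$ for $A^\xi$ at $\xi=0$. The sub-densities under the alternative are
$$(g^*+\xi\dot g)\overline F^*,\qquad\{(A^0)'+\xi a\}(\overline G^*+\xi\dot G),\qquad(g^*+\xi\dot g)(F^*-A^0-\xi at).$$
By Lemma 3, the likelihood ratio has the form $1+\xi e_1+(\xi^2-1)e_2$. The coefficient of $\xi^2$ is $e_2=e_Ae_G$, so $\|e_2\|\le C\sigma$. To compare the linear coefficients, note that
$$|F^*-F|\le C\varepsilon t,\qquad|(A^0)'-A'|\le C\varepsilon,\qquad\|g^*-g\|_{L^2(\nu)}+\|\overline G^*-\overline G\|_\infty\le C\sigma .$$
These give $\|e_1-e_A-e_G\|\le C(\varepsilon\sigma/a+a\sigma)\le C\sigma$. In either case, therefore, the null and alternative likelihood ratios are
$$1+\xi e\qquad\text{and}\qquad1+\xi e+\xi e'+e''(\xi),$$
where
$$\|e\|\le C\max(a,\sigma/a),\qquad\|e'\|\le C\min(a,\sigma/a),\qquad\|e''(\xi)\|\le C\sigma,$$
and $|\xi e|\le1/2$ for small $c_1$.

Condition on the design, and join patients whose distance is less than $2r$. Different connected components involve disjoint sets of signs, so they are independent under both marginal laws. A component of size one has the same law under both.

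For a component of size $k\ge2$, expand the two products of likelihood ratios, subtract, and average over the signs. Terms containing neither $e'$ nor $e''$ cancel. A term whose only nonconstant factor is $\xi e'$ has mean zero. Each of the at most $4^k$ remaining terms contains either a factor $e''$, or a factor $e'$ together with another factor $e$ or $e'$. Norms multiply across patients, so each such term has norm at most $C^k\sigma$. The averaged null likelihood ratio is at least $2^{-k}$. Hence the chi-square divergence for the component is at most $C^k\sigma^2$.

By counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nk k^{k-2}\{L(4r)^d\}^{k-1}\le n(Cnr^d)^{k-1}.$$
Sum over $k\ge2$ and use $nr^d\to0$. The Kullback–Leibler divergence between the joint laws of the design and the data is at most $C\sigma^2n^2r^d=Cc_2^{1/\kappa}$. Choosing $c_2$ small completes the proof. ∎

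### A.7. The variances in Section 7

Put $s=\lambda+\mu$ and $K=1\{\mathcal C\ne2\}$. Category 1 has probability $\mu/s$, and given this category $U$ is exponential with rate $s$. The estimator of Yefenof et al. is therefore
$$\frac{\sum_i(1-\Delta_i)}{\sum_i(1-\Delta_i)U_i}-\frac{\sum_i1\{\mathcal C_i\ne2\}}{\sum_iU_i}.$$
The two terms have influence functions $(s^2/\mu)(1-\Delta)(1-sU)$ and $(K-\mu U)/EU$. Since $h_1(t)+h_3(t)=\mu\,pr(U\ge t)$, we have $\mu EU=EK=1-p_2$ and $E(KU)=\mu E(U^2)/2$. The first influence function thus has variance $s^3/\mu$. The variance of the second and their covariance both equal $\mu^2/(1-p_2)$. This gives the first row. In the numerical example, $p_2=2/13$.

The estimating function $(1-\Delta)e^{\lambda U}-1$ is nondecreasing in $\lambda$. It has variance $Ee^{\lambda W}-1=\lambda/(\mu-\lambda)$ and expected derivative $EW=1/\mu$. Because $\lambda<\mu$, its derivative has a square-integrable envelope near the true value. The standard limit theorem for Z-estimators (van der Vaart, 1998, Theorem 5.21) gives the second row.

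Finally, when $q$ and $g$ are known, the data can be generated from $(\min(T,W),\Delta,W)$ by a randomization that does not involve $\lambda$. The Fisher information of this larger observation is $pr(\Delta=1)/\lambda^2=1/(\lambda s)$, which gives the third row. ∎
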